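# Divergence Minimization for Overdispersed Mixtures: Minimal Penalties, a Characterization of Likelihood, and Robust Order Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study divergence-based selection of the number of mixture components when no upper bound is imposed. Consider a Poisson–lognormal mixture with largest log-scale $\sigma$, and any smooth divergence that grows no faster than Pearson's. Unless the divergence is Kullback–Leibler (KL), the smallest penalty giving consistent selection is $\exp(\sigma\sqrt{2\log n})$, up to a power of $\log n$. In particular, the BIC penalty overfits with probability tending to one. By the same mechanism, KL is the only such divergence that is nearly minimax for heavy-tailed Poisson mixtures, and the only one that is always $\sqrt n$-consistent for a mixing weight. We then remove the obstruction by evaluating the divergence on overlapping windows of equal occupancy. For the Hellinger and negative exponential divergences, the resulting criterion selects the order with a polylogarithmic penalty, without bounds on the order or the parameters. With a larger penalty it remains consistent and fully efficient under $n^{1/2-\delta}$ adversarial outliers.

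## 1 Introduction

Finite mixtures of Poisson, Poisson–Gamma (PG) and Poisson–lognormal (PL) laws are standard models for overdispersed counts, and their likelihood fits are sensitive to outliers. Li and Vidyashankar (2025), hereafter LV, replace the likelihood by a divergence between the model and the empirical distribution. They fit the model by a divergence-minimization (DM) algorithm that generalizes EM. They choose the number $K$ of components by a generalized divergence information criterion (GDIC) with the BIC penalty. The premise, which goes back to Beran (1977) and Lindsay (1994), is that changing the divergence buys robustness at no first-order cost. LV work with a bound on $K$ and a compact parameter set, and leave selection without a bound open.

This paper has three aims.

1. We find the minimal penalty of GDIC for PL mixtures. For every divergence in a broad class, except KL, it exceeds all powers of $\log n$.
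2. We show that the same cause affects nonparametric rates and parametric efficiency. This gives three statistical characterizations of likelihood.
3. We construct a DM procedure that uses a robust divergence and has none of these defects.

### 1.1 Background and literature review

Simpson (1987) and Lindsay (1994) proved efficiency for count data under summability conditions on the tails. The small-sample effect of empty cells is well known (Lindsay, 1994; Harris and Basu, 1994), as is a related bias of kernel plug-ins (Tamura and Boos, 1986). Hellinger-based order selection was studied by Woo and Sriram (2007) and Ho, Nguyen and Ritov (2020). For the likelihood, Gassiat and van Handel (2013) showed that penalties of order $\log\log n$ are minimal in compact location mixtures with no bound on $K$.

Jana, Polyanskiy and Wu (2022) proved that minimum Hellinger, KL and $\chi^2$ estimators of a Poisson mixture are all minimax under light tails. Shen and Wu (2022) found the minimax rate under a moment condition and showed that maximum likelihood nearly attains it. Our Theorem 2 shows that the other divergences do not.

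Our construction builds on spacing estimators (Cheng and Amin, 1983; Ranneby, 1984; Ghosh and Jammalamadaka, 2001) and on the jittering of counts (see Machado and Santos Silva, 2005). That spacings of growing order give efficiency in smooth, uncontaminated continuous models is known (Ekström, Mirakhmedov and Jammalamadaka, 2020). Robust Hellinger oracle inequalities are known for $\rho$-estimators (Baraud, Birgé and Sart, 2017; Lecestre, 2023) and for the minimum-distance estimators of Compton and Li (2026). Those estimators solve min–max problems. We obtain such an inequality, order selection and efficiency under contamination from a single criterion to which the DM algorithm applies.

Section 2 introduces the bias function that drives the negative results. Section 3 determines the minimal penalty, and Section 4 treats estimation. Section 5 develops the window procedure. The longer proofs are in Appendices A–D.

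## 2 Divergence Criteria for Mixtures of Counts

**Mixture classes.** Let $\mathcal F_K$ be the set of mixtures $f_\theta=\sum_{k\le K}\pi_kh(\cdot;\phi_k)$ with at most $K$ components. A PL component is the law of a Poisson variable whose log-intensity is $N(\mu,\sigma^2)$, with $(\mu,\sigma)\in\mathbb R\times(0,\infty)$. The true law is $g$, the cell counts are $N_y$, and $g_n(y)=N_y/n$. We write $\ell=\log n$, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and $g(E)$ for the mass of a set $E$. Positive constants $c,C$ may change from line to line.

**Generators.** We use the following conditions.

- **(G1)** $G$ is convex and continuous on $[-1,\infty)$ and $C^3$ in the interior, with $G(0)=G'(0)=0$ and $G''(0)=1$.
- **(G2)** $G(\delta)/\delta^2$ is nonincreasing for large $\delta$.
- **(G3)** $0<G''(\delta)\le L(1+\delta)^{-3/2}$ for some $L<\infty$.

Conditions (G1)–(G2) are assumed throughout. They cover KL, Pearson's $\chi^2$, the Hellinger distance (HD), the negative exponential divergence (NED) and LV's variant vNED. Condition (G3) describes the robust generators and holds for the last three.

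Let $A(\delta)=(1+\delta)G'(\delta)-G(\delta)$ be the residual adjustment function, and put $a(u)=A(u-1)$. Then $a$ is continuous and nondecreasing on $[0,\infty)$. Taylor expansion at $u=1$, convexity and (G2) give
$$c(\sqrt u-1)^2\le G(u-1)\le C(u-1)^2,\qquad |a(u)-(u-1)|\le C\,G(u-1).\tag{2.1}$$
The plug-in criterion $D_n(f)=\sum_yf(y)G(g_n(y)/f(y)-1)$ is convex in $f$, with partial derivatives $-a(g_n/f)$. Hence, for positive $f$,
$$D_n(f')-D_n(f)\ge-\sum_y(f'-f)\,a(g_n/f).\tag{2.2}$$
The GDIC selector $\widehat K_n$ minimizes $\inf_{\mathcal F_K}D_n+b_np(K)/n$ over $K\ge1$, where $p(K)$ is the parameter dimension and $b_n>0$.

**The Poisson bias.** A cell with expected count $\tau$ contributes to the estimating equations with mean approximately
$$\beta(\tau)=E\,a(N/\tau),\qquad N\sim\text{Poisson}(\tau).$$

**Lemma 1 (Only KL is unbiased).** *$\beta$ vanishes identically if and only if $G$ is the KL generator.*

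*Proof.* For KL, $a(u)=u-1$. Conversely, let $\beta\equiv0$ and put $d(u)=a(u)+a(0)(u-1)$. Then $d(0)=0$ and $E\,d(N/\tau)=0$. With $x=1/\tau$ this reads
$$d(x)=-\sum_{k\ge2}\frac{x^{1-k}}{k!}\,d(kx).$$
By (2.1), $M=\sup_{x\ge x_0}|d(x)|/x^2$ is finite, and the identity gives $M\le M\sum_{k\ge2}x_0^{1-k}k^2/k!$. So $M=0$ for large $x_0$. If $d$ vanishes on $[x_0,\infty)$, the identity shows that it vanishes on $[x_0/2,\infty)$. Thus $a$ is affine, and $a'(1)=1$ forces $G''(\delta)=1/(1+\delta)$. ∎

The lemma is a Poisson analogue of the classical characterization of the logarithmic score (Bernardo, 1979).

For HD, $\beta<0$ by Jensen's inequality. For Pearson's divergence, $\beta(\tau)=1/(2\tau)$. For NED, $a(u)=2-(1+u)e^{1-u}$, so with $x=1/\tau$,
$$\beta(\tau)=2-(1+e^{-x})\exp\{1-(1-e^{-x})/x\}=x^2/12+O(x^3).$$
This is positive for large $\tau$.

## 3 The Minimal Penalty when $K$ is Unknown

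**Theorem 1 (Minimal penalty).** *Let $g$ be a PL mixture with exactly $K_0$ components. Let $\sigma=\max_k\sigma_k$ and*
$$T_n=\exp\big(\sigma\sqrt{2\log n}\big).$$
*Suppose $b_n=o(n)$.*

1. *If $b_n/T_n\to\infty$, then $P(\widehat K_n=K_0)\to1$.*
2. *If $G$ is KL, the same holds as soon as $b_n/\log^2n\to\infty$.*
3. *If $G$ is not KL and $b_n=o(T_n/\log^4n)$, then $P(\widehat K_n>K_0)\to1$.*
4. *If $\beta(\tau)>0$ for some $\tau$ and $b_n=o(T_n/\log n)$, then $P(\widehat K_n>K_0)\to1$ even when the search is restricted to $K\le K_{\max}$, for any $K_{\max}>K_0$.*

Thus the BIC choice $b_n=\frac12\log n$ is inconsistent at every PL mixture for HD, NED and vNED. For NED, one surplus component already suffices. A majority vote over a fixed number of sample splits inherits the failure, because each split overfits.

**Remark (Source of the effect).** Up to logarithmic factors, $T_n$ is the number of cells whose expected count is of order one. In these cells the criterion is not centred at the truth, and distorting the fit gains a constant per cell. The distortion uses narrow components far in the tail, so the theorem says nothing about compact parameter sets. The gain per cell can also be small, so we make no claim about the sample size at which the effect becomes visible.

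## 4 Consequences for Estimation

Let $\mathcal M_\alpha$ be the class of mixed Poisson laws whose mixing distribution has $\alpha$-th moment at most one. Shen and Wu (2022, Theorems 1–2) showed that the minimax squared Hellinger risk over $\mathcal M_\alpha$ is $n^{-2\alpha/(2\alpha+1)}$ up to logarithmic factors. The nonparametric maximum likelihood estimator attains this rate up to such factors.

**Theorem 2 (Polynomial loss of rate).** *Let $G$ differ from KL, and let $\hat f$ minimize $D_n$ over all mixed Poisson laws. For every $\alpha>0$ and all large $n$,*
$$\sup_{g\in\mathcal M_\alpha}E\,H^2(\hat f,g)\ge c\,n^{-\alpha/(\alpha+1)}.$$
*Under (G3) this is the exact order.*

**Theorem 3 (No rate for a mixing weight).** *Let $G$ differ from KL and let $r_n\downarrow0$. There is a mixed Poisson law $h$ with the following property. In the zero-inflated model $f_\pi=(1-\pi)\delta_0+\pi h$, at $\pi=1/2$, the minimizer $\hat\pi$ of $D_n(f_\pi)$ satisfies*
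$$\limsup_nP(|\hat\pi-1/2|>r_n)=1.$$

This model has one parameter and a bounded score. Its maximum likelihood estimator is $\min\{1,(1-g_n(0))/(1-h(0))\}$. Together, the results above give the following.

**Corollary 1 (Characterization of likelihood).** *Under (G1)–(G2), the following are equivalent.*

1. *$G$ is KL.*
2. *Some polylogarithmic penalty makes GDIC consistent at some, or equivalently every, PL mixture.*
3. *The nonparametric estimator is minimax over $\mathcal M_\alpha$ up to logarithms for some, or equivalently every, $\alpha>0$.*
4. *$\hat\pi$ is $\sqrt n$-consistent in every zero-inflated mixed Poisson model with $h\ne\delta_0$.*

## 5 The Window DM Algorithm

A bias common to all cells would be harmless, because scores have mean zero. We therefore replace the cells by sets that all contain the same number of observations.

**Data and contamination.** Let $X_1,\dots,X_n$ be i.i.d. with a density $g$ on $\mathbb R$. For counts, add independent uniform $(0,1)$ variables and regard mass functions as step densities. This preserves Hellinger distances and scores. An adversary who sees the sample may replace any $q$ of the observations by arbitrary values.

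**Windows.** Sort the observed values, breaking ties by label, and join the two ends of the line. Let $B_j$ be the arc from the $j$th observation (excluded) to its $m$th successor (included). Every point lies in exactly $m$ windows. Define
$$Z_j(f)=\frac nm\int_{B_j}f,\qquad \Phi(z)=z\,G(1/z-1),\qquad D_n^W(f)=\frac1n\sum_{j=1}^n\Phi(Z_j(f)).$$
Since $\sum_jZ_j(f)=n$, this is the $G$-divergence between the uniform law on $\{1,\dots,n\}$ and $(Z_j(f)/n)_j$.

The DM algorithm of LV takes the following form.

1. **D-step.** Compute $w_{jk}=Z_j(\pi_kh(\cdot;\phi_k))/Z_j(f_\theta)$, with $w_{jk}=1/K$ if the denominator is zero.
2. **M-step.** Minimize $Q(\theta'\mid\theta)=n^{-1}\sum_{j,k}w_{jk}\Phi\{Z_j(\pi_k'h(\cdot;\phi_k'))/w_{jk}\}$ over $\theta'$.

By Jensen's inequality, $Q(\theta'\mid\theta)\ge D_n^W(f_{\theta'})$, with equality at $\theta'=\theta$.

**Model selection.** Two densities $f,\bar f$ *cross at most $V$ times* if $f-c\bar f$ has at most $V$ sign changes for every $c>0$. Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be any classes of densities such that two members of $\mathcal F_K$ cross at most $V_K$ times, for integers $1\le V_1<V_2<\cdots$. One may take $V_K=2K$ for Poisson mixtures, $4K$ for PL and normal location–scale mixtures, and $5K^4$ for PG mixtures (Appendix A).

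Let $(\widehat K,\hat f)$ minimize
$$D_n^W(f)+b_nV_K/n,\qquad K\ge1,\ f\in\mathcal F_K.$$
All minimizations in this section may be inexact by $n^{-2}$.

**Theorem 4 (Finite-sample guarantees).** *Assume (G3). There are constants $c,C,C_0,C_1$, depending only on $G$, with the following property. Let $g$ be any density and $C_0\log n\le m\le n/16$. With probability at least $1-n^{-2}$, the following hold for every $q$ and every alteration of $q$ observations.*

1. *For all $V\ge1$ and all densities $f,\bar f$ crossing at most $V$ times,*
$$D_n^W(f)-D_n^W(\bar f)\ge cH^2(f,g)-C\Big\{H^2(\bar f,g)+\frac{Vm+q}n\Big\}.\tag{5.1}$$
2. *If $b_n\ge C_1m$, then*
$$H^2(\hat f,g)\le C\inf_{K,\ f\in\mathcal F_K}\Big\{H^2(f,g)+\frac{b_nV_K+q}{n}\Big\}.$$
3. *If $g\in\mathcal F_{K_0}$ has Hellinger distance $\Delta$ from $\mathcal F_{K_0-1}$ (with $\Delta=\infty$ if $K_0=1$), and*
$$C_1(mV_{K_0}+q)\le b_n\le n\Delta^2/(C_1V_{K_0}),$$
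*then $\widehat K=K_0$.*

The next two theorems use the local conditions (R1)–(R3) of Appendix A, which involve a moment exponent $r\ge4$. Poisson, PL and normal mixtures satisfy them for every $r$, as do PG mixtures with distinct rates. Let $s$ and $I$ be the score and Fisher information at $\theta^\star$. Let $\bar s_n$ be the average of $s$ over the unaltered sample.

**Theorem 5 (Post-selection efficiency under contamination).** *Assume (G3), and (R1)–(R2) at $g=f_{\theta^\star}\in\mathcal F_{K_0}$. Suppose $m\ge C_0\log n$, $m+q=o(b_n)$ and $b_n=o(n)$. Put $\omega_n=(q/n)^{1-1/r}$. Then $P(\widehat K=K_0)\to1$ and, up to relabelling,*
$$|\hat\theta-\theta^\star|=O_p(n^{-1/2}+\omega_n).$$
*If $\sqrt n\,\omega_n\to0$, then*
$$\sqrt n(\hat\theta-\theta^\star)=\sqrt n\,I^{-1}\bar s_n+o_p(1)\Rightarrow N(0,I^{-1}).\tag{5.2}$$

**Theorem 6 (Truncated iterates).** *Assume in addition that $A$ is bounded, that (R3) holds and that $\sqrt n\,\omega_n\to0$. There are a fixed neighbourhood of $\theta^\star$ and a constant $C$ such that the DM iterates at order $K_0$, started in that neighbourhood, satisfy (5.2) after any number of steps exceeding $C\log n$.*

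**Remark (Number of outliers).** In the four families, (5.2) holds for $q\le n^{1/2-\delta}$, for any $\delta>0$, with $b_n=\sqrt n$ and polylogarithmic $m$. No estimator can satisfy (5.2) under all alterations of $c\sqrt n$ points, since these can turn a sample from $\theta^\star$ into one from a contiguous alternative.

**Corollary 2 (The three defects disappear).** *Assume (G3) and $q=0$, and take $m=\lceil\log^{3/2}n\rceil$ and $b_n=\log^2n$. The window criterion selects the order of every PL mixture consistently, and it is efficient in the model of Theorem 3. With Poisson components, for every $\alpha>0$,*
$$\sup_{g\in\mathcal M_\alpha}E\,H^2(\hat f,g)\le C(\log^3n/n)^{2\alpha/(2\alpha+1)}.$$

## 6 Concluding Remarks

Divergences computed from the empirical mass function agree with likelihood only in well-filled cells. In overdispersed mixtures, the remaining cells are numerous enough to determine the minimal penalty and the rate of convergence. Equalizing occupancy removes this effect while keeping the robust generator and the DM algorithm.

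**Future work.** The exact power of $\log n$ in Theorem 1 remains open. Our window results are univariate, their constants are not optimized, and Theorem 6 is local. We have not studied the procedure numerically.

---

# SUPPLEMENTARY MATERIAL

## A: Assumptions

Write $\rho_t=f_{\theta^\star+t}/g-1$, and let $\|\cdot\|_r$ be the norm of $L^r(g)$.

- **(R1)** $\theta^\star$ is an interior point, and $f_\theta$ vanishes where $g$ does. As $t\to0$, $\|\rho_t\|_r=O(|t|)$ and $\|\rho_t-t^\top s\|_2=O(|t|^2)$. The matrix $I=\int ss^\top g$ is nonsingular.
- **(R2)** If $f_{\theta_j}\in\mathcal F_{K_0}$ and $H(f_{\theta_j},g)\to0$, then $\theta_j\to\theta^\star$ after relabelling.
- **(R3)** Near $\theta^\star$, $\sum_kH^2\{\pi_kh(\cdot;\phi_k),\pi_k'h(\cdot;\phi_k')\}\le C|\theta-\theta'|^2$.

Condition (R1) implies $s\in L^r(g)$, $\int sg=0$ and $H^2(f_{\theta^\star+t},g)=\frac14t^\top It+O(|t|^3)$. Condition (R2) implies $\Delta>0$, since members of $\mathcal F_{K_0-1}$ can be written with a zero weight.

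**Lemma 2.** *Suppose the weights are positive and the components are distinct. Then (R1)–(R3) hold for every $r$ for normal and PL mixtures, for Poisson mixtures with positive means, and for PG mixtures with distinct rates. The crossing bounds of Section 5 hold for all parameter values.*

*Proof.* Consider the label together with the latent intensity, or with the observation itself in the normal and Poisson cases. This pair follows a smoothly parametrized regular exponential family, so its density ratio is $C^2$ in $L^r$ near $\theta^\star$. Conditioning on the observation gives the expansions in (R1), and data processing gives (R3).

If $t^\top s=0$, the directional derivative of the latent density vanishes, because the Poisson transform is injective. For normal and PL mixtures, this derivative is a sum of quadratics times distinct normal densities. For PG it is a sum of terms $(c_k+c_k'\lambda+c_k''\log\lambda)$ times Gamma densities with distinct rates. For Poisson mixtures we get $\sum_k(c_k+c_k'y)\lambda_k^y=0$ for all $y$. Comparing growth at infinity shows that each term vanishes, so $t=0$.

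For (R2), Hellinger convergence implies weak convergence of the latent laws. Along a subsequence the weights converge. Each component with positive limiting weight is tight, so along a further subsequence it converges to a member of its family or to a point mass. Point masses are excluded for the continuous latent families, since the limit has no atoms. Identifiability (Teicher, 1963) gives (R2).

By (D1), Poisson mixing does not increase the number of sign changes. This gives $2K$ for Poisson mixtures, and (D2) gives $4K$ for normal and PL mixtures.

For $N\le2K$ distinct Gamma densities, the $j$th Wronskian is a positive function times a nonzero polynomial in $1/\lambda$ of degree at most $j(j-1)/2$. These Wronskians have at most $N^3/6$ zeros in total. By (D3), a linear combination has at most $N(N^3/6+1)\le5K^4$ sign changes. ∎

## B: Proofs for Sections 3 and 4

**Lemma 3.** *Let $g$ and the set $J$ depend on $n$, with $\max_{y\in J}|ng(y)-\tau|\to0$. Let $(c_y)$ be nonrandom probability weights on $J$ with $\max c_y\to0$. For every $\psi$ of polynomial growth, $\sum_Jc_y\psi(N_y)\to E\psi(\mathrm{Poisson}(\tau))$ in probability.*

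*Proof.* Uniformly over distinct $y,y'\in J$, the pair $(N_y,N_{y'})$ converges with all moments to two independent Poisson variables. Apply Chebyshev's inequality. ∎

### Proof of Theorem 1

*Step 1 (The range of the data).* Let $r(\cdot)$ be the density of the intensity and $\varrho(x)=e^xr(e^x)$ that of its logarithm. Then $g(y)=E\,r(\Gamma_{y+1})$, where $\Gamma_{y+1}$ is Gamma$(y+1,1)$. The function $r$ is bounded, and $P(|\Gamma_{y+1}/y-1|>t)\le Ce^{-ct^2y}$ for $t\le1$. Hence both $\log g(y)$ and $\log g((y,\infty))$ equal $-(\log y)^2/(2\sigma^2)+O(\log y)$.

For $M$ a large constant multiple of $T_n$, it follows that
$$ng((M,\infty))\to0,\qquad \min_{y\le M}ng(y)\ge e^{-C\sqrt\ell}.\tag{B.1}$$
We work on the event that no observation exceeds $M$. Taking expectations cell by cell gives
$$\chi_n^2:=\sum_y(g_n-g)^2/g=O_p(T_n/n).$$

*Step 2 (Part 1).* By (2.1) and (R2), $\inf_{\mathcal F_{K_0-1}}D_n$ stays bounded away from zero, while $D_n(g)=O_p(T_n/n)$. So $P(\widehat K_n<K_0)\to0$ whenever $b_n=o(n)$. No larger order lowers the criterion by more than $D_n(g)$, which proves part 1.

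*Step 3 (Part 2).* Apply Bernstein's inequality to the at most $n$ intervals in $\{0,\dots,M\}$. With probability tending to one, for all $V$ and all unions $E$ of $V$ intervals,
$$|g_n(E)-g(E)|\le C\{\sqrt{V\ell\,g(E)/n}+V\ell/n\}.$$
For $f\in\mathcal F_K$ with $K>K_0$, put $u=\min\{\log((1+f/g)/2),2\ell\}$. At the observations, $\log(f/g)\le2u$ by (B.1). The level sets of $u$ are unions of at most $4K$ intervals. By Cauchy–Schwarz,
$$\int_0^{2\ell}\sqrt{g(|u|>t)}\,dt\le n^{-1}+C\Big(\ell\sum gu^2\Big)^{1/2}.$$
Integrating over levels therefore gives
$$\sum(g_n-g)u\le C\Big(\frac{K\ell^2}n\sum gu^2\Big)^{1/2}+\frac{CK\ell^2}n.$$
Since $u\ge-\log2$ and $\sum ge^u\le1$, we have $\sum gu\le-c\sum gu^2$. Thus $n\{D_n(g)-D_n(f)\}\le CK\ell^2$ for all $K>K_0$. This is eventually smaller than the extra penalty $3(K-K_0)b_n$, uniformly in $K$.

*Step 4 (Order $K_0$ gains little).* Let $f_{\theta^\star+t}\in\mathcal F_{K_0}$ satisfy $D_n(f_{\theta^\star+t})\le D_n(g)$. By (2.1), (R1) and (R2), $|t|^2\le C\chi_n^2$ after relabelling. By (2.1) and (2.2),
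$$D_n(g)-D_n(f_{\theta^\star+t})\le\sum\rho_t(g_n-g)+C\sum|\rho_t|(g_n-g)^2/g.$$
The first sum is $t^\top\bar s_n+O(|t|^2\chi_n)=O_p(\sqrt{T_n}/n)$.

For $y\le M$ we have $|\rho_t(y)|\le g(y)^{-1/4}\|\rho_t\|_4=O_p(n^{-1/5})$. The cells $y>M$ contribute at most $\|\rho_t\|_4\,n^{-3/4}$. So the second sum is $o_p(1/n)$, and
$$n\Big\{D_n(g)-\inf_{\mathcal F_{K_0}}D_n\Big\}=O_p(\sqrt{T_n}).\tag{B.2}$$

*Step 5 (A distortion that gains more).* By Lemma 1, choose $\tau$ with $\beta(\tau)\ne0$, taking it positive if possible. Let $\varsigma=\operatorname{sign}\beta(\tau)$. Fix $0<\eta\le1/4$ so small that
$$\varsigma\,E\,a\big(N/\{\tau(1\pm2\eta)\}\big)>|\beta(\tau)|/2,\qquad N\sim\text{Poisson}(\tau).$$
Let $T=e^{x_0}$ be the largest solution of $nr(T)=\tau$. Then $x_0=\sigma\sqrt{2\ell}+O(1)$, so $T\asymp T_n$. Let $h_0$ be the PL component with parameters $(x_0,1/\ell)$, and set
$$w=\frac{\eta\varrho(x_0)}\ell=\frac{\eta\tau T}{n\ell},\qquad f=(1-\varsigma w)g+\varsigma wh_0.$$
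Each normal component of $\varrho$, and hence $\varrho$ itself, satisfies
$$\varrho(x_0+z/\ell)\ge\varrho(x_0)\exp(-C|z|/\sqrt\ell-Cz^2/\ell^2).\tag{B.3}$$
So $w$ times the $N(x_0,\ell^{-2})$ density is at most $\eta\varrho$ for large $n$. Consequently $wh_0\le\eta g$, and $f$ is a mass function with $|f/g-1|\le\eta+w$. By (2.2),
$$D_n(g)-D_n(f)\ge\varsigma w\Big\{\sum h_0\,a(g_n/f)-\sum g\,a(g_n/f)\Big\}.$$
The second sum is $o_p(1)$ by (2.1), because $\sum(g_n-f)^2/f\le C(\chi_n^2+w)$.

For the first sum, let $J=\{y:|\log y-x_0|\le\ell^{-2/3}\}$. Near $x_0$ the slope of $\log r(e^x)$ is $O(\sqrt\ell)$. Hence $ng(y)\to\tau$ uniformly on $J$, and eventually $nf(y)\in\tau[1-2\eta,1+2\eta]$ there. Also $\max h_0\to0$ and $h_0(J^c)\le e^{-c\ell^{2/3}}$.

For $y\le M$, (B.1) gives $E|a(g_n/f)|\le C\{1+1/(ng)\}\le e^{C\sqrt\ell}$. For $y>M$, $a(g_n/f)=a(0)$. The sum over $J^c$ is therefore $o_p(1)$. On $J$ we use Lemma 3 and the monotonicity of $a$. With probability tending to one,
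$$n\{D_n(g)-D_n(f)\}\ge cnw\ge c'T_n/\ell.\tag{B.4}$$

If $\varsigma=1$, then $f\in\mathcal F_{K_0+1}$. Comparing (B.2) with (B.4) proves part 4, and also part 3 in this case.

*Step 6 (Realizing the distortion when $\varsigma=-1$).* The log-intensity law of $f$ is $\nu*N(0,v)$, where $v=1/(2\ell^2)$ and
$$\nu=(1+w)\sum_k\pi_kN(\mu_k,\sigma_k^2-v)-wN(x_0,v).$$
The mixture in the first term has density $(1+o(1))\varrho(x_0)$ at $x_0$ and obeys the analogue of (B.3). So $\nu$ is a probability measure for large $n$.

Move its mass outside $[-\ell,\ell]$, which is $O(e^{-c\ell^2})$, to zero. Then apply (D4) on $O(\ell^2)$ intervals of length at most $1/\ell$. This yields a PL mixture $\tilde f$ with $O(\ell^3)$ components and $\|\tilde f-f\|_1\le n^{-10}$.

On observed cells $f\ge n^{-2}$. The partial derivatives of $D_n$ between $f$ and $\tilde f$ are therefore $O(n^4)$, and $|D_n(\tilde f)-D_n(f)|=O(n^{-6})$. The extra penalty is $O(\ell^3b_n)=o(T_n/\ell)$. Part 3 follows from (B.2) and (B.4). ∎

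### Proof of Theorem 2

Choose $\tau$ as in Step 5. If $\beta$ is nowhere positive, then for $u\ge1$,
$$0\ge\beta(1/u)\ge a(0)+u^{-1}e^{-1/u}a(u).$$
Thus either $\beta(\tau)>0$, or $\beta(\tau)<0$ and $a(u)\le Cu$ for all $u$.

Let $T=c_0n^{1/(1+\alpha)}$ and $w=\tau T/n$. Let $g$ have mixing law $(1-w)\delta_0+w\,\mathrm{Unif}[T,2T]$. For small $c_0$, $g\in\mathcal M_\alpha$. On $J=[T+T^{2/3},2T-T^{2/3}]$ we have $ng(y)\to\tau$ uniformly, and the positive cells outside $J$ have mass $o(w)$. As in Step 1, $D_n(g)=O_p(T/n)$.

It suffices to show that $P\{H^2(\hat f,g)\le\eta_nw\}\to0$ for every sequence $\eta_n\to0$. A diagonal argument then gives $c>0$ with $P\{H^2(\hat f,g)>cw\}\ge1/2$ for large $n$.

Work on the event $H^2(\hat f,g)\le\eta_nw$. There $\sum_{y\ge1}|\hat f-g|=o(w)$, and in particular $\hat f$ is everywhere positive. Let $f_1$ be the part of $\hat f$ coming from intensities in $[T,2T]$. Its mass $\hat w$ is $O(w)$. The path $(1-t\hat w)\hat f+tf_1$ stays in the model for small $t$ of either sign, so
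$$\sum f_1\,a(g_n/\hat f)=\hat w\sum\hat f\,a(g_n/\hat f)=o_p(w).\tag{B.5}$$
The last step uses (2.1), which bounds the second sum in absolute value by $CD_n(\hat f)\le CD_n(g)$.

On $J$ we have $\hat f-f_1\le e^{-cT^{1/3}}$. Hence there is $J'\subset J$ with $|J\setminus J'|=o(T)$ on which $n\hat f$ and $nf_1$ tend to $\tau$ uniformly, and $f_1$ has mass $o(w)$ off $J'$. Since $\sum_J(1+N_y)^4=O_p(T)$, Cauchy–Schwarz shows that deleting $o(T)$ cells has a negligible effect. Lemma 3 and the monotonicity of $a$ give
$$\sum_{J'}f_1\,a(g_n/\hat f)=w\{\beta(\tau)+o_p(1)\}.$$
The sum off $J'$ is at least $-o(w)$, because $a\ge a(0)$. If $a(u)\le Cu$, it is also at most $Cg_n(\{y\ge1\}\setminus J')+Ce^{-T}=o_p(w)$. In either case this contradicts (B.5).

Under (G3), $G(u-1)\le C(\sqrt u-1)^2$, so $H^2(\hat f,g)\le CH^2(g_n,g)$. For $g\in\mathcal M_\alpha$, the expectation of $H^2(g_n,g)$ is at most $\sum_y\min\{2g(y),1/n\}\le C(T/n+T^{-\alpha})$. This gives the matching upper bound. ∎

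### Proof of Theorem 3

Take $\tau$ with $\beta(\tau)\neq0$. Starting from $n_0=T_0=1$, put $w_j=2^{-j}/n_{j-1}$ and $n_j=\lfloor2\tau T_j/w_j\rfloor$. Here $T_j$ is chosen so large that
$$T_j\ge\max(16T_{j-1}^2,1/w_j),\qquad n_j>n_{j-1},\qquad r_{n_j}+n_j^{-1/2}\le w_j/j.$$
Let $h$ have mixing law $\sum_jw_j\mathrm{Unif}[T_j,2T_j]$, with the remaining mass at intensity one.

Take $n=n_j$, drop the index $j$, and let $\pi=1/2\pm r_n$. The derivative of the convex function $D_n(f_\pi)$ is $-S(\pi)$, where
$$S(\pi)=\sum_y(h-\delta_0)\,a(g_n/f_\pi),\qquad |h-\delta_0|\le Cf_\pi.$$
We split the cells into four groups.

- By (2.1), the cells $y\le\sqrt T$ contribute $O_p(n^{-1/2}+r_n+\sqrt T/n)=o_p(w)$.
- By Lemma 3, the cells in $[T+T^{2/3},2T-T^{2/3}]$ contribute $w\{\beta(\tau)+o_p(1)\}$.
- The $O(T^{2/3})$ cells within $T^{2/3}$ of $T$ or $2T$ each contribute $O(1/n)$ in absolute mean, for a total of $o_p(w)$.
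- All other cells have total mass $o(1/n)$. They are empty with probability tending to one, and then contribute $o(1/n)$.

With probability tending to one, $S$ therefore has the same strict sign at both $1/2\pm r_n$. No minimizer lies between these points. ∎

## C: Proofs for Section 5

Under (G3), $\Phi(1)=\Phi'(1)=0$, $\Phi''(1)=1$ and $0<\Phi''(z)\le Lz^{-3/2}$. Integrating gives
$$\Big|\frac d{dt}\Phi(t^2)\Big|\le4L|t-1|.\tag{C.1}$$
A superscript $0$ refers to the unaltered sample. For any set $J$ of windows, the triangle inequality in $L^2(B_j)$ gives
$$\frac1n\sum_{j\in J}\big(\sqrt{Z_j(f)}-\sqrt{Z_j(\bar f)}\big)^2\le\int\Big(\frac1m\sum_{j\in J}1_{B_j}\Big)(\sqrt f-\sqrt{\bar f})^2\le H^2(f,\bar f).\tag{C.2}$$
Exactly $m$ windows wrap around. The others split, according to rank modulo $m$, into $m$ *classes* of disjoint ordered intervals.

**Lemma 4 (Effect of alterations).** *Suppose $Z_j^0(g)\le3$ for all $j$. Then $\chi=m^{-1}\sum_j1_{B_j\triangle B_j^0}$ satisfies $n\int\chi g\le12q$, and for every density $f$,*
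$$\sum_j|Z_j(f)-Z_j^0(f)|\le C\{q+nH^2(f,g)\}.$$

*Proof.* A point $x$ lies in the windows of its $m$ predecessors. Let $I(x)$ be the arc from its $m$th unaltered-sample predecessor (included) to $x$ (excluded). An original predecessor is lost only if it is altered or is pushed out by a new value in $I(x)$. Each new value pushes out at most one. So $m\chi(x)$ is at most twice the number of old and new values of altered observations in $I(x)$.

A fixed value lies in $I(x)$ only if $x$ lies in the original window of the last original observation at or before that value. This window has mass at most $3m/n$, and there are $2q$ values. This proves the first claim. The second follows from $\chi\le2$ and $f\le2g+2(\sqrt f-\sqrt g)^2$. ∎

**Lemma 5 (Entropy).** *Let $N\le n$. Let $\mathcal C_V$ consist of the vectors $v\in[0,\infty)^N$ with $\|v\|\le1$ whose level sets $\{v>t\}$, $t>0$, are unions of at most $V$ runs of consecutive indices. For $0<\varepsilon\le1$, $\mathcal C_V$ is covered by $\exp\{CV\ell\,\varepsilon^{-1}\log^2(2/\varepsilon)\}$ Euclidean balls of radius $4\varepsilon$.*

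*Proof.* Put $t_0=0$ and $t_i=\varepsilon n^{-1/2}(1+\varepsilon)^{i-1}$, up to the first index $M$ with $t_M\ge1$. Then $M\le C\ell\varepsilon^{-1}\log(2/\varepsilon)$. With $S_i=\{v>t_i\}$, the vector $w=\sum_i(t_i-t_{i-1})1_{S_i}$ is within $2\varepsilon$ of $v$.

Let $2^{j_i}$ be the largest power of two not exceeding $\max(1,\varepsilon^2|S_i|/V)$. Let $\bar S_i$ be the union of the dyadic blocks of that length which meet $S_i$. These sets are nested. Each has at most $V$ runs and $4V/\varepsilon^2$ blocks, and $|\bar S_i\setminus S_i|\le2\varepsilon^2|S_i|$. Define $\bar w$ from them in the same way as $w$. Since $\bar w\ge w\ge0$,
$$\|\bar w-w\|^2\le\|\bar w\|^2-\|w\|^2=\sum_i(t_i^2-t_{i-1}^2)|\bar S_i\setminus S_i|\le2\varepsilon^2.$$

It remains to count the vectors $\bar w$. Let $\bar S_0$ be a single block of length $2^{j_0}\in[n,2n)$. There are at most $2^{M+j_0}$ nonincreasing sequences $(j_i)$. Given this sequence and $\bar S_{i-1}$, the first and last blocks of the runs of $\bar S_i$ can be chosen in at most $(4e\varepsilon^{-2}2^{j_{i-1}-j_i})^{2V}$ ways. The product over $i$ telescopes to at most $(4e\varepsilon^{-2})^{2VM}(2n)^{2V}$. ∎

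### Proof of Theorem 4

*Step 1 (A distribution-free event).* Represent the uniform spacings of the unaltered sample as $E_i/S$, where $E_0,\dots,E_n$ are independent standard exponentials with sum $S$. Put $z_j=Z_j^0(g)S/n$. Then $mz_j$ is a sum of $m$ exponentials, or of $m+1$ for a wrapping window. Within a class the $z_j$ are i.i.d.

Let $\eta\le1/2$ be a small constant chosen below, and let $\bar z$ be $z$ clipped to $[1-\eta,1+\eta]$. Put $\xi_j=\bar z_j\{\Phi'(\bar z_j)-\kappa\}$, where $\kappa$ makes the mean zero for non-wrapping windows. Then $|\kappa|+|\xi_j|\le C\eta$. Here and below, $c$ and $C$ do not depend on $\eta$.

The variable $\xi_j$ is a $C$-Lipschitz function of $\sqrt{z_j}$, and $\sqrt{2mz_j}$ is distributed as the norm of a standard Gaussian vector. By (D5), the non-wrapping $\xi_j$ are sub-Gaussian with variance factor $C/m$. Apply (D6) with deviation $\sqrt{Vm}$, using Lemma 5, and take a union bound over classes and $V$. If $C_0=C_0(\eta,G)$ is large, then with probability at least $1-n^{-2}$,
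$$\max_j|z_j-1|\le\eta,\qquad(\sqrt S-\sqrt n)^2\le m,\qquad\sup_{v\in\mathcal C_V}\Big|\sum_{j\in\text{class}}\xi_jv_j\Big|\le C\sqrt V,\tag{C.3}$$
for every class and every $V$. On this event $Z_j^0(g)\le3$. The rest of the proof is deterministic.

*Step 2 (A pointwise inequality).* Put $\Phi_\kappa(x)=\Phi(x)-\kappa x$, and take $\eta$ so small that $|\kappa|\le\Phi'(2)/2$. Let $x,y\ge0$ and $z\in[1/2,3/2]$. Let $v=\min(y/x,8)-1$, or any number in $[-1,7]$ if $x=0$. With $d=\sqrt y-\sqrt x$ and $e=\sqrt x-\sqrt z$, we claim that
$$\Phi_\kappa(y)-\Phi_\kappa(x)\ge z\Phi_\kappa'(z)v+cd^2-Ce^2,\qquad v^2\le C(d^2+e^2).\tag{C.4}$$
If $x\notin[1/4,2]$, then $e^2\ge c(1+x)$. The left side of the first inequality is at least $\frac12\Phi'(2)y-C(1+x)$, and both claims follow.

If $x\in[1/4,2]$, put $y'=\min(y,8x)$. Strong convexity on $[1/8,16]$ and $8x\ge2$ give
$$\Phi_\kappa(y)-\Phi_\kappa(x)\ge x\Phi_\kappa'(x)v+cv^2+\tfrac12\Phi'(2)(y-y').$$
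Moreover $cv^2\le d^2\le2(y-y')+Cv^2$ and $|x\Phi'_\kappa(x)-z\Phi'_\kappa(z)|\le C|e|$. Young's inequality gives (C.4).

Apply this with $x_j=Z_j(\bar f)$, $y_j=Z_j(f)$ and $z_j$, and write
$$U=nH^2(f,g),\qquad R=nH^2(\bar f,g)+Vm+q.$$
By (C.2), Lemma 4 and the identity $\sum_j(\sqrt{Z_j^0(g)}-\sqrt{z_j})^2=(\sqrt S-\sqrt n)^2$, we have $\sum e_j^2\le CR$. The terms in $\kappa$ on the left of (C.4) cancel on summation, since $\sum x_j=\sum y_j$. Thus
$$n\{D_n^W(f)-D_n^W(\bar f)\}\ge\sum\xi_jv_j+c\sum d_j^2-CR.\tag{C.5}$$

*Step 3 (Windows retain the distance).* Let $u=f/(f+\bar f)$. Let $o_j\le1$ be its oscillation on the part of $B_j$ where $f+\bar f>0$. In each class, at most $V$ windows contain values of $u$ on both sides of a given level. Integrating over levels gives $\sum o_j\le(V+1)m$.

Now $(\sqrt f-\sqrt{\bar f})^2\le(2u-1)^2(f+\bar f)$. On each window, split the second moment of $2u-1$ under $f+\bar f$ into squared mean and variance. This gives
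$$nH^2(f,\bar f)\le2\sum d_j^2+\sum(x_j+y_j)o_j^2.$$
Since $x_j+y_j\le C(1+d_j^2+e_j^2)$, we conclude that $\sum d_j^2\ge cU-CR$.

*Step 4 (The noise term).* Define $v_j^0$ from the unaltered windows, with $v_j^0=7$ if $x_j^0=0<y_j^0$. On each string of windows in a class with $x_j^0=y_j^0=0$, copy an adjacent value, or use zero if there is none.

Along a class, $y_j^0-cx_j^0$ has at most $V$ sign changes for each $c>0$. Perturbing $c$ to avoid ties, we see that the level sets of the positive and negative parts of $v^0$ have at most $\lfloor V/2\rfloor+1\le V$ runs. By (C.2) and (C.4), $\|v^0\|^2\le C(U+R)$. So (C.3) and Cauchy–Schwarz over the classes give
$$\Big|\sum\xi_jv_j^0\Big|\le C\sqrt{Vm(U+R)}+Cm.$$

Next, $|v_j-v_j^0|\le C(|x_j-x_j^0|+|y_j-y_j^0|+e_j^2)$. Indeed, $v$ is Lipschitz in $(x,y)$ for $x\in[1/8,3]$, and if either $x_j$ or $x_j^0$ lies outside this range, the right side is bounded below. Lemma 4 now gives
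$$\Big|\sum\xi_j(v_j-v_j^0)\Big|\le C\eta(U+R).$$
Insert these bounds and Step 3 into (C.5), fix $\eta$ small, and use Young's inequality. This proves (5.1).

*Step 5 (Selection).* For $\bar f\in\mathcal F_K$, apply (5.1) with $V=V_K+V_{\widehat K}$. The definition of $\hat f$ gives
$$cnH^2(\hat f,g)+(b_n-Cm)V_{\widehat K}\le CnH^2(\bar f,g)+(b_n+Cm)V_K+Cq+1.$$
This is part 2. With $\bar f=g$, it gives
$$(b_n-Cm)(V_{\widehat K}-V_{K_0})\le2CmV_{K_0}+Cq+1.$$
Under the conditions of part 3 with $C_1$ large, $V_{\widehat K}-V_{K_0}<1$, so $\widehat K\le K_0$. Part 2 gives $H(\hat f,g)<\Delta$, so $\widehat K\ge K_0$. ∎

### The linear term

Let $\varphi(z)$ be $\Phi'$ evaluated at $z$ clipped to $[1/4,2]$. Put
$$\zeta=m^{-1}\sum_j\varphi(Z_j(g))1_{B_j}.$$

**Lemma 6.** *Let $m\to\infty$ and $m=o(n)$. For every $s\in L^2(g)$ with mean zero, $\int\zeta^0sg=-\bar s_n+o_p(n^{-1/2})$.*

*Proof.* By the probability integral transform, we may take the observations uniform on the circle $\mathbb R/\mathbb Z$, and $s$ scalar. By rotation invariance, $E\zeta^0(x)$ does not depend on $x$. So $R_n=\int\zeta^0s+\bar s_n$ has mean exactly zero.

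Build $\zeta'$ from the first $n-1$ points, keeping the factor $n/m$, and put $D=\zeta^0-\zeta'$. By (D7) and symmetry,
$$n\operatorname{Var}R_n\le E\Big\{n\int Ds+s(X_n)\Big\}^2.\tag{C.6}$$

Inserting $X_n$ creates one window and shortens $m$ others. The $m$ removed arcs are disjoint, and their union is the new window. Let $\Xi$ be the largest $|Z-1|$ over these $2m+1$ old and new windows. Each $Z$ is a scaled Beta variable with $E|Z-1|^k\le C_km^{-k/2}$. Hence $\Xi\to0$ in every $L^k$.

Since $\varphi$ is bounded and Lipschitz, $m|D|\le C(1+\Xi)$. Also, $D$ is supported within distance $(1+\Xi)m/n$ of $X_n$. Thus $n\int|D|\le C(1+\Xi)^2$.

Write $z\varphi(z)=z-1+e(z)$, where $e(1)=0$ and $|e'(z)|\le C|z-1|$ almost everywhere. We have $n\int\zeta^0=\sum_jZ_j\varphi(Z_j)$, and likewise for $\zeta'$. In both samples the $Z_j$ sum to $n$, but one sample has an extra term. Therefore
$$\Big|n\int D+1\Big|\le C\,\Xi(1+\Xi).$$
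The expression in braces in (C.6) equals
$$n\int D(X_n+t)\{s(X_n+t)-s(X_n)\}\,dt+s(X_n)\Big(n\int D+1\Big).$$
The configuration seen from $X_n$ is independent of $X_n$. By Minkowski's inequality, conditionally on that configuration, the second moment is at most
$$C\,E\Big[(1+\Xi)^4\sup_{|t|\le(1+\Xi)m/n}\|s(\cdot+t)-s\|_2^2\Big]+C\|s\|_2^2\,E[\Xi^2(1+\Xi)^2].$$
This tends to zero, because translation is continuous in $L^2$. ∎

### Proof of Theorem 5

Theorem 4 and (R2) give $P(\widehat K=K_0)\to1$ and $\hat\theta\to\theta^\star$. We establish the following expansion. For every $\gamma>0$ there is $\delta>0$ such that, with probability tending to one, for all $|t|\le\delta$,
$$\Big|D_n^W(f_{\theta^\star+t})-D_n^W(g)+t^\top\bar s_n-\tfrac12t^\top It\Big|\le\gamma(|t|^2+n^{-1})+C\omega_n|t|.\tag{C.7}$$

Put $\epsilon=q/n$, $x_j=Z_j(g)$, $y_j=Z_j(f_{\theta^\star+t})$ and $d_j=\sqrt{y_j}-\sqrt{x_j}$. Define $R_j$ by
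$$\Phi(y_j)-\Phi(x_j)=\varphi(x_j)(y_j-x_j)+2d_j^2+R_j.$$
Since $E|x_j^0-1|\le m^{-1/2}$, Lemma 4 gives $n^{-1}\sum|x_j-1|=o_p(1)$. By (C.2), (R1) and Hölder's inequality, every set $J$ of windows satisfies
$$\frac1n\sum_Jd_j^2\le C|t|^2\Big(\frac1n\sum_Jx_j\Big)^{1-2/r}.\tag{C.8}$$

*The remainder.* Call $j$ bad if $x_j\notin[1/4,2]$. On the event (C.3), $x_j^0\in[1/3,5/3]$ for large $n$. So Lemma 4 gives $\sum_{\rm bad}(1+x_j)\le Cq$. By (C.1), $|R_j|\le C|d_j|(1+\sqrt{x_j})+Cd_j^2$. By (C.8) and Cauchy–Schwarz, the bad windows contribute at most $C\omega_n|t|+C\epsilon^{1-2/r}|t|^2$ to $n^{-1}\sum|R_j|$.

For the other windows, Taylor's formula gives $|R_j|\le Cd_j^2\min(1,|x_j-1|+|d_j|)$. Those with $|x_j-1|+|d_j|\le\gamma$ contribute at most $C\gamma|t|^2$. The rest form a fraction at most $o_p(1)+C|t|^2/\gamma^2$ of all windows. By (C.8), they contribute at most $\gamma|t|^2$ when $\delta$ is small.

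*The quadratic term.* By (C.2), $n^{-1}\sum d_j^2\le\frac14t^\top It+O(|t|^3)$.

For the reverse inequality, approximate $s$ in $L^2(g)$ by a function $\tilde s$ that is continuous on the circle after the probability integral transform. Let $k_j$ be the value of $t^\top\tilde s$ at the start of $B_j$. Completing the square gives
$$d_j^2\ge\tfrac12k_j(y_j-x_j)-\tfrac18k_j^2(x_j+y_j).$$
Each window contains at most $m+q+1$ points of the unaltered sample. By the Glivenko–Cantelli theorem, the largest $g$-mass of a window tends to zero. Uniform continuity of $\tilde s$ and (R1) then yield
$$\frac1n\sum d_j^2\ge\tfrac14t^\top It-\tfrac14\|t^\top(s-\tilde s)\|_2^2-o_p(1)|t|^2-O(|t|^3).$$

*The linear term.* Its average is
$$\int\zeta\rho_tg=t^\top\int\zeta sg+O(\|\zeta\|_2|t|^2).$$
The function $\zeta$ is bounded and $\|\zeta\|_1\le Cn^{-1}\sum|x_j-1|$, so $\|\zeta\|_2=o_p(1)$. By Lemma 4, $\|\zeta-\zeta^0\|_1\le C\epsilon$. Hölder's inequality gives $|\int(\zeta-\zeta^0)sg|\le C\omega_n$. Lemma 6 now completes the proof of (C.7), after rescaling $\gamma$.

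*Conclusion.* Let $\tilde t=I^{-1}\bar s_n$ and $\hat t=\hat\theta-\theta^\star$. Comparing the criterion at $\hat t$ and $\tilde t$ through (C.7) gives, for every small $\gamma$,
$$|\hat t-\tilde t|^2\le C\gamma(|\tilde t|^2+n^{-1})+C\omega_n(|\tilde t|+\omega_n)$$
with probability tending to one. Both assertions follow. ∎

### Proof of Theorem 6

Since $\Phi'(z)=-A(1/z-1)$ is bounded, (G3) and the definition of $\Phi$ allow us to bound the majorization gap as follows. Let
$$b(x,y)=\Phi(x)-\Phi(y)-\Phi'(y)(x-y).$$
Then $b(x,y)\le C|x-y|$ for all $x,y\ge0$. If $y\ge1/8$, then also $b(x,y)\le C(\sqrt x-\sqrt y)^2$. To see this, use $z\Phi''(z)\le C$ on $[1/32,\infty)$ when $x/y\in[1/4,4]$, and the first bound otherwise.

Fix a window. Let $x_k$ and $y_k$ be its component masses under $\theta'$ and $\theta$, and put $y=\sum_ky_k$. Its contribution to $n\{Q(\theta'\mid\theta)-D_n^W(f_{\theta'})\}$ is
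$$\sum_kw_kb(x_k/w_k,y)-b\Big(\sum_kx_k,y\Big).$$
With $\Delta_j^2=\sum_k(\sqrt{x_k}-\sqrt{y_k})^2$, this is at most $C\Delta_j^2$ if $y\ge1/8$, and at most $C(\Delta_j^2+\Delta_j)$ otherwise. By (C.2) and (R3), $n^{-1}\sum_j\Delta_j^2\le C|\theta'-\theta|^2$.

Write $\theta=\theta^\star+t$, and let $J$ be the set of windows with $Z_j(f_\theta)<1/8$. If $j\in J$ is not bad, the $g$-average of $|\rho_t|$ over $B_j$ is at least $1/2$. Hence $|J|/n\le C(\epsilon+|t|^4)$.

For the four families, the component density ratios are Lipschitz in $\theta$ in $L^r$ under the joint law of label and observation, as in the proof of Lemma 2. In general, we understand (R3) to include this property:
$$\big\|\{\pi_k'h(\cdot;\phi_k')-\pi_kh(\cdot;\phi_k)\}/g\big\|_r\le C|\theta'-\theta|\quad\text{near }\theta^\star.\tag{C.9}$$
Using $b(x,y)\le C|x-y|$, (C.9) and Hölder's inequality, the windows in $J$ contribute at most
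$$C|\theta'-\theta|\Big(\frac1n\sum_JZ_j(g)\Big)^{1-1/r}\le C|\theta'-\theta|(\omega_n+|t|^3)$$
to the gap. Therefore, with probability tending to one, for $\theta,\theta'$ near $\theta^\star$,
$$Q(\theta'\mid\theta)\le D_n^W(f_{\theta'})+C|\theta'-\theta|^2+C(\omega_n^2+|t|^6).\tag{C.10}$$

Put $\psi(t)=\frac12(t-\tilde t)^\top I(t-\tilde t)$ and $v_n=|\tilde t|^2+1/n$. Define
$$\Lambda(\theta)=D_n^W(f_\theta)-D_n^W(g)+\psi(0).$$
Since $\sqrt n\,\omega_n\to0$, (C.7) gives $|\Lambda-\psi|\le\gamma(\psi+v_n)$ on a ball of radius $\delta(\gamma)$, with probability tending to one. After shrinking the ball, the last term of (C.10) obeys the same bound.

Let $\theta_i=\theta^\star+t$ lie in this ball, and test the M-step at $t'=(1-\tau)t+\tau\tilde t$. By majorization and (C.10),
$$\Lambda(\theta_{i+1})\le\{(1-\tau)^2+C\tau^2+2\gamma\}\psi(t)+2\gamma v_n+n^{-2}.$$
Choose $\tau=1/(1+C)$, so that $(1-\tau)^2+C\tau^2=1-\tau$. For all $\gamma$ below some $\gamma_0>0$,
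$$\Lambda(\theta_{i+1})\le(1-\tau/2)\Lambda(\theta_i)+4\gamma v_n.\tag{C.11}$$

By (5.1), $\Lambda(\theta)\ge cH^2(f_\theta,g)-o(1)$ on all of $\mathcal F_{K_0}$. By (R2), some fixed sublevel set of $\Lambda$ lies in the ball of radius $\delta(\gamma_0)$, up to relabelling. This set contains a fixed neighbourhood of $\theta^\star$ and is invariant by (C.11).

After $C\log n$ steps, $\Lambda(\theta_i)=O_p(1/n)$ uniformly in $i$. From then on, (C.11) applies with every fixed $\gamma\le\gamma_0$. After a further $C\log n$ steps, $\psi(\theta_i-\theta^\star)=o_p(1/n)$, which is (5.2). ∎

### Proof of Corollary 2

The first two claims follow from Theorem 5. For the zero-inflated model, take every $\mathcal F_K$ equal to that model. Its members cross at most once, and (R1)–(R2) are immediate.

For $g\in\mathcal M_\alpha$, move the mixing mass above $T$ to zero and apply (D4) on the intervals $[i^2,(i+1)^2]$. This gives a mixture with $O(\ell\sqrt T)$ components within $2T^{-\alpha}+1/n$ of $g$ in $L^1$. Theorem 4 bounds the risk by $C(T^{-\alpha}+\ell^3\sqrt T/n)$. Take $T=(n/\ell^3)^{2/(2\alpha+1)}$. ∎

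## D: Reference Results Used in the Proofs

**(D1)** The Poisson transform of a signed measure on $[0,\infty)$ has no more sign changes than the measure (Karlin, 1968).

**(D2)** A linear combination of $N$ normal densities has at most $2N-2$ sign changes (Kalai, Moitra and Valiant, 2010). The case of equal variances follows by perturbation.

**(D3)** If the Wronskians $W(f_1,\dots,f_j)$, $j\le N$, have no zero on an interval, then a nontrivial combination of $f_1,\dots,f_N$ has at most $N-1$ zeros there (Pólya, 1922).

**(D4)** Suppose $\|\partial_t^jh_t\|_1\le\sqrt{j!}\,(C/|E|)^j$ on an interval $E$. By Carathéodory's theorem, a finite measure $\nu$ on $E$ shares its moments of order below $j$ with a measure having at most $j$ atoms. By Taylor's formula, the two mixtures of $h_t$ differ by at most $2\nu(E)C^j/\sqrt{j!}$ in $L^1$. For $j=\lceil\ell\rceil$ this is smaller than every power of $1/n$. The derivative norm is at most $\sqrt{j!/v^j}$ for $N(t,v)$, and at most $\min(2^j,\sqrt{j!/t^j})$ for Poisson$(t)$. This is the usual local moment matching; see Shen and Wu (2022), whose quadratic partition we use.

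**(D5)** A centred $L$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance factor $L^2$ (Boucheron, Lugosi and Massart, 2013).

**(D6)** Let $\xi$ have independent centred sub-Gaussian coordinates with variance factor $v$, and let $0\in\mathcal C$ lie in the unit ball. With probability at least $1-2e^{-x^2}$,
$$\sup_{u\in\mathcal C}|\xi^\top u|\le C\sqrt v\Big\{\int_0^2\sqrt{\log N(\mathcal C,\varepsilon)}\,d\varepsilon+x\Big\},$$
where $N(\mathcal C,\varepsilon)$ is the covering number (Vershynin, 2018, Theorem 8.1.6).

**(D7)** If $R$ is a function of independent variables and $R_j$ does not depend on the $j$th, then $\operatorname{Var}R\le\sum_jE(R-R_j)^2$ (Efron–Stein; Boucheron, Lugosi and Massart, 2013, Theorem 3.1).
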